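# ON RANDOM VARIATE GENERATION UNDER A LOCAL CONDITION ON THE MOMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the generation of a nonnegative random variate with prescribed moments $\mu_1,\mu_2,\ldots$, given that $\mu_{n-1}\mu_{n+1}\ge c\mu_n^2$ for all $n$. If $c\ge4$, all the moments can be matched exactly by an algorithm that reads a bounded number of them. If $1<c<4$, no algorithm that halts with probability one can match them, even if its input is guaranteed to be a moment sequence. We also determine for which variable bounds $c_n>1$ a generator exists.

**MATHEMATICS SUBJECT CLASSIFICATIONS:** 65C10, 44A60.

**KEYWORDS AND PHRASES.** Random variate generation. Indeterminate moment problem. Lower bounds. Chain sequences. Lognormal distribution.

## 1. INTRODUCTION.

Devroye (1989) showed how to sample exactly from a density of which only the moments or the Fourier coefficients are available, provided that the error of a series expansion can be bounded explicitly. Integer-valued variates are treated in Devroye (1991). In one case he needed no error bounds. By a theorem of Young, a convex sequence of cosine coefficients defines a mixture of Fejér densities, and each weight involves just three consecutive coefficients. He suggested that other local conditions, on Fourier coefficients or on moments, should lead to similar shortcuts. In this paper we find such a shortcut for moments, and we determine exactly where it stops working.

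The counterpart of convexity for moments is log-convexity. Put $\mu_0=1$ and
$$q_n=\frac{\mu_{n-1}\mu_{n+1}}{\mu_n^2}\qquad(n\ge1).$$
Every positive random variable with finite moments has $q_n\ge1$, and for a lognormal variable $q_n$ is constant. Boas (1939) proved that sufficiently rapid growth makes a sequence a moment sequence. Bisgaard and Sasvári (1997) showed that $q_n\ge c$ suffices with $c\approx4.06$; see Bisgaard (1998) for the halfline. Katkova and Vishnyakova (2006) lowered the constant to 4, which is best possible.

These results concern the existence of a distribution. A generator must do more: it has to commit to a value after seeing finitely many moments, and still be right about those it has not seen. We prove the following for the moment sequences with $q_n\ge c$.

* For $c\ge4$, a short inversion algorithm reads at most three moments on the average (Theorem 1).
* For $c\ge4$, another algorithm reads one randomly placed block of consecutive moments, of fixed length (Theorem 2). The highest order read cannot be bounded, and we find the best exponent for its tail (Theorems 2 and 3).
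* For $1<c<4$, there is no generator, although all inputs are genuine moment sequences. There is not even an approximate one in total variation (Theorem 4).

Thus the worst-case number of moments is bounded at $c=4$, while below 4 not even an almost surely finite number will do. Theorems 1 and 4 also settle the existence of a generator under any condition $q_n\ge c_n>1$.

Our positive results lie outside the setting of Devroye (1989), where the moments must determine the distribution. This is to be expected. A local condition that holds strictly survives small changes of finitely many moments, and a moment sequence admits all such changes only if it is indeterminate (Dyachenko, 2017). A generator is therefore free to choose among the distributions with the given moments.

For statements about time, we use exact real arithmetic and charge one unit for a moment, a uniform random variate, an arithmetic operation or an elementary function. The lower bounds allow arbitrary measurable computations.

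## 2. THE GENERAL SETTING.

Let $c=(c_1,c_2,\ldots)$ with all $c_n>1$; a number $c$ stands for a constant sequence. Let $\mathcal M(c)$ be the class of positive sequences that satisfy $q_n\ge c_n$ for all $n$ and are the moments of a probability distribution on $[0,\infty)$.

An algorithm may request moments at random, adaptively and in any order. It requests $N$ moments, and the highest order among them is $M$. It is a **generator** for $\mathcal M(c)$ if, for each input in this class, it halts with probability one and returns $X\ge0$ with
$$\mathbf EX^n=\mu_n\qquad(\text{all }n).$$
We write
$$r_n=\frac{\mu_n}{\mu_{n-1}},\qquad t_n=\frac1{q_n}=\frac{r_n}{r_{n+1}}.$$

We will see that a generator exists if and only if there are numbers $g_0,g_1,\ldots\in[0,1)$ such that
$$c_k(1-g_{k-1})g_{k+1}\ge1\qquad(k\ge1).\tag{1}$$
In the language of continued fractions, $(1/c_{2k-1})$ and $(1/c_{2k})$ must both be chain sequences (Wall, 1948).

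**Example 1.** For $c\ge4$, condition (1) holds with $g_k\equiv1/2$. It also holds for $c_k=4-4/(k+1)^2$, with $g_k=k/(2k+2)$. □

## 3. AN INVERSION METHOD.

Assume (1). We may suppose that $\sum g_k=\infty$. Otherwise $g_k\le1/4$ for all $k\ge k_0$, so that $c_k\ge4$ for $k\ge k_0-1$, and (1) remains true if we set $g_k=1/2$ for $k\ge k_0$.

For a positive sequence with $q_k\ge c_k$, define the nodes
$$x_0=g_1r_1,\qquad x_k=\frac{r_k}{1-g_{k-1}}\quad(k\ge1).$$
By (1),
$$x_{k-1}\le g_kr_k<r_k\le x_k\qquad(k\ge1).\tag{2}$$
Let $w^{(n)}_0,\ldots,w^{(n)}_n$ solve the Vandermonde system
$$\sum_{i=0}^nw^{(n)}_ix_i^k=\mu_k\qquad(0\le k\le n).\tag{3}$$
These weights depend on $\mu_1,\ldots,\mu_n$ only.

**LEMMA 1.** *The weights $w_i^{(n)}$ are nonnegative.*

**PROOF.** By Brouwer's theorem on $\prod_{k\le n}[0,\mu_k/x_k^k]$, there is a vector $w$ with
$$w_kx_k^k=\Big(\mu_k-\sum_{i\ne k}w_ix_i^k\Big)_+\qquad(0\le k\le n).$$
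It satisfies the $j$-th equation of (3) whenever $w_j>0$. Fix $k$. If $j$ is the largest index below $k$ with $w_j>0$, then by (2),
$$\sum_{i<k}w_ix_i^k\le\mu_jx_j^{k-j}=\mu_k\prod_{l=j+1}^k\frac{x_j}{r_l}\le\mu_k\frac{x_{k-1}}{r_k}\le g_k\mu_k.$$
If $j$ is the smallest index above $k$ with $w_j>0$, then
$$\sum_{i>k}w_ix_i^k\le\mu_jx_j^{k-j}=\mu_k\prod_{l=k+1}^j\frac{r_l}{x_j}\le\mu_k\frac{r_{k+1}}{x_{k+1}}=(1-g_k)\mu_k.$$
In either case, the sum is zero if there is no such $j$. The positive part is therefore superfluous, and $w$ solves (3). □

The algorithm applies inversion to the probability vectors $w^{(0)},w^{(1)},\ldots$ with the same uniform variate, until an answer is repeated.

```
Repeated inversion.
generate U uniformly on [0,1], and set n ← 0, Z ← 0.
repeat
  Z' ← Z, n ← n + 1
  read μ_n and solve (3) for w_0, ..., w_n.
  Z ← smallest k such that w_0 + ... + w_k ≥ U
until Z = Z'
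return x_Z
```

**THEOREM 1.** *Under (1), for every positive sequence with $\mu_0=1$ and $q_n\ge c_n$, repeated inversion halts with probability one and returns a variate with moments $\mu_n$. If $c=4$ and $g_k\equiv1/2$, then*
$$\mathbf P\{N>n\}\le2^{1-n},\qquad\mathbf EN\le3,$$
*and the expected time is bounded by an absolute constant.*

**PROOF.** Let $F^{(n)}_k=\sum_{i\le k}w^{(n)}_i$. We first show that these sums alternate, as in the alternating series method (Devroye, 1986). The argument is the one behind the Chebyshev–Markov–Stieltjes inequalities (Shohat and Tamarkin, 1943).

For $k\le n$, let $P$ be the polynomial of degree at most $n$ that equals 1 at $x_0,\ldots,x_k$ and 0 at $x_{k+1},\ldots,x_n$. If $k<n$, Rolle's theorem gives $k$ zeros of $P'$ in $(x_0,x_k)$ and $n-k-1$ zeros in $(x_{k+1},x_n)$. These are all its zeros, and they are simple. As $P'<0$ on $(x_k,x_{k+1})$, the sign of $P$ beyond $x_n$ is $(-1)^{n-k}$. This is also true for $k=n$. By (3), for $m>n$,
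$$F^{(n)}_k-F^{(m)}_k=\sum_{j=n+1}^mw^{(m)}_jP(x_j),\qquad\text{so}\qquad(-1)^{n-k}\big(F^{(n)}_k-F^{(m)}_k\big)\ge0.\tag{4}$$
Hence $F^{(m)}_k$ lies between $F^{(n-1)}_k$ and $F^{(n)}_k$ whenever $k<n\le m$.

Put $d_i=w^{(n)}_i-w^{(n-1)}_i$, with $w_n^{(n-1)}=0$. By (3), $\sum_id_iQ(x_i)$ has the same value $\Delta$ for all monic polynomials $Q$ of degree $n$. The choice $Q=x^n$ gives $\Delta\le\mu_n$. The choice $Q=\prod_{l\ne i}(x-x_l)$ gives $\Delta=d_i\prod_{l\ne i}(x_i-x_l)$, which is nonnegative by the case $i=n$. Thus
$$|d_i|\le\frac{\mu_n}{\prod_{l\le n,\ l\ne i}|x_i-x_l|}.\tag{5}$$
We have $x_{l+1}/x_l\ge1/((1-g_l)g_{l+1})$ for $l\ge1$. Since $g(1-g)\le1/4$, this yields $x_n\ge4^{n-2}x_1$. For fixed $i$, the bound (5) is therefore at most a constant times
$$\frac{\mu_n}{x_1\cdots x_n}=\prod_{l<n}(1-g_l)\to0.$$
It follows that $F_k^{(n)}$ has a limit $F_k$. The limiting weights reproduce every $\mu_k$, including $\mu_0$, because $\sum_{i>l}w_i^{(n)}x_i^k\le\mu_{k+1}/x_l$ for all $n>k$.

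With probability one, $F_{k-1}<U<F_k$ for some $k$, where $F_{-1}=0$. Inversion of $w^{(n)}$ gives this $k$ for all large $n$, so the algorithm halts. Conversely, if it halts with $Z=k$, then (4) implies $F_{k-1}<U\le F_k$. The output thus has the limiting distribution.

Now let $c=4$ and $g_k\equiv1/2$. Then $x_{k+1}\ge4x_k$ for $k\ge0$, and $\mu_n=2^{-n}x_1\cdots x_n$. With $\phi_i=\prod_{l=1}^i(1-4^{-l})$, (5) gives
$$\sum_i|d_i|\le\frac{2^{-n}}{\phi_\infty}\sum_{i=0}^\infty\frac{4^{-i(i-1)/2}}{\phi_i}\le2^{-n}\,\frac{2.72}{0.68}=2^{2-n}.$$
By (4), the partial sums of the $d_i$ alternate in sign. Hence
$$\mathbf P\{N>n\}\le\sum_{k<n}\big|F^{(n)}_k-F^{(n-1)}_k\big|=\frac12\sum_i|d_i|\le2^{1-n}.$$
So $\mathbf EN\le1+\sum_{n\ge1}2^{1-n}=3$. Finally, the $n$-th iteration takes time $O(n^3)$. □

## 4. A BOUNDED NUMBER OF MOMENTS.

The limiting weights of section 3 depend on the entire sequence. We now construct a mixture in which every component, together with its weight, depends on a bounded number of consecutive moments. We solve the moment problem on overlapping windows of orders, and then cancel what each solution contributes outside its window.

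Throughout this section, $c\ge4$ is constant, so that $t_k\le1/4$. The **share** of a measure $\nu$ at order $k$ is
$$\nu[k]=\frac1{\mu_k}\int x^k\,d\nu.$$
From order $k-1$ to order $k$, the share of an atom at $x$ is multiplied by $x/r_k$.

### 4.1. Lognormal components.

Fix $\lambda\in(1,2]$, and put $\tau=\log\lambda$ and $A=e^{\pi^2/(2\tau)}$. For $j\ge1$, let $\Lambda_j$ be the multiple of a lognormal distribution for which
$$\int x^k\,d\Lambda_j=\mu_j\,r_j^{k-j}\lambda^{(k-j)(k-j+1)/2}.$$
Under this distribution, $\log x$ has variance $\tau$ and some mean $\xi_j$. The $k$-th moment is $r_j\lambda^{k-j}$ times the preceding one. For $i\ge0$,
$$\Lambda_j[j+i]=\prod_{l=0}^{i-1}(\lambda t_{j+l})^{i-l},\qquad\Lambda_j[j-1-i]=\prod_{l=0}^{i-1}(\lambda t_{j-1-l})^{i-l},\tag{6}$$
where $i<j$ in the second formula.

Stieltjes (1894) multiplied the lognormal density by an oscillating factor without changing any moment. A variant of his device changes exactly one.

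**LEMMA 2.** *The function*
$$h_{j,k}(x)=\frac1\pi\int_0^\pi e^{\omega^2/(2\tau)}\cos\Big(\omega\Big(\frac{\log x-\xi_j}{\tau}-k\Big)\Big)\,d\omega$$
*satisfies $|h_{j,k}|\le A$. For integers $n,k\ge0$, the integral $\int x^nh_{j,k}\,d\Lambda_j$ equals $\int x^k\,d\Lambda_j$ if $n=k$, and 0 otherwise.*

**PROOF.** The bound is clear. Under the probability measure proportional to $x^n\Lambda_j$, the variable $(\log x-\xi_j)/\tau$ is normal with mean $n$ and variance $1/\tau$. The mean of $h_{j,k}$ is therefore $\pi^{-1}\int_0^\pi\cos(\omega(n-k))\,d\omega$. □

### 4.2. One window.

Lognormal components can thus absorb errors, but we must make room for them. At $c=4$ there is no uniform margin, since the Hankel matrices become nearly singular when the $q_k$ alternate between 4 and very large values. The numbers $\theta_k$ below measure the room available near order $k$.

Fix a window $[a,b]$ with integers $0\le a<b$. Let $s_k=t_k$ for $a<k<b$, and $s_k=0$ otherwise. Define
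$$\theta_k=\tfrac14-s_k+s_{k-1}+s_{k+1},\qquad\epsilon_j=\min\big(\tfrac14,\theta_{j-1},\theta_j\big),\qquad B=\frac1{60}\sum_{j=a+1}^b\epsilon_j\Lambda_j.$$

**LEMMA 3.** *One can add nonnegative atoms to $B$, at the points $r_j/2$ and $2r_j$ with $a<j\le b$, so that the resulting measure $\nu$ satisfies*
$$\nu[a]=\nu[b]=\tfrac12,\qquad\nu[k]=1\quad(a<k<b).\tag{7}$$
*We have $B[a]\le1/120$. For any such $\nu$ and all $i\ge1$,*
$$\nu[b+i]\le2^{1-i}t_b\,\Lambda_{b+1}[b+i],\qquad\nu[a-i]\le2^{1-i}t_a\,\Lambda_a[a-i],\tag{8}$$
*where $i\le a$ in the second inequality.*

**PROOF.** The problem is symmetric under $k\mapsto a+b-k$, $x\mapsto1/x$, and we use this repeatedly.

For $a<k<b$, we have $\theta_k\ge\epsilon_k$ and $\theta_{k+1}\ge t_k$, so that $\epsilon_{k+1}\ge\min(\epsilon_k,t_k)\ge4t_k\epsilon_k$. By (6), $\epsilon_j\Lambda_j[j+i]\le2^{-i}\epsilon_{j+i}$ when $j+i\le b$. Define
$$\beta_k=\frac12-\frac1{60}\sum_{a<j\le k}\epsilon_j\Lambda_j[k]\quad(a<k\le b),$$
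$$\alpha_k=\frac12-\frac1{60}\sum_{k<j\le b}\epsilon_j\Lambda_j[k]\quad(a\le k<b).$$
Summing the geometric series, and using symmetry, we obtain
$$\frac12-\frac{\epsilon_k}{30}\le\beta_k\le\frac12,\qquad\frac12-\frac{\epsilon_{k+1}}{30}\le\alpha_k\le\frac12.\tag{9}$$
In particular, $B[a]\le1/120$.

We give index $k$ to the atom at $2r_k$ (for $a<k\le b$) and to the atom at $r_{k+1}/2$ (for $a\le k<b$). Let $u_k$ and $v_k$ be their respective shares at order $k$. Let $L_k$ and $R_k$ be the total shares at order $k$ of the atoms with index below $k$ and above $k$. These are linear functions of $(u,v)$, and $L_a=R_b=0$. Brouwer's theorem gives a point of $[0,1/2]^{2(b-a)}$ at which
$$u_k=(\beta_k-L_k)_+,\qquad v_k=(\alpha_k-R_k)_+.$$
To prove (7), it suffices to show that $L_k\le\beta_k$ and $R_k\le\alpha_k$.

The atoms with index below $k$ lie in $(0,r_k/2]$. Hence $L_{k+1}\le t_kL_k/2+2t_ku_k+v_k/2$ for $a<k<b$, while $L_{a+1}=v_a/2$. If $L_k\le1/2$, then $u_k\le1/2-L_k$. By induction,
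$$L_{k+1}\le s_k-\tfrac32s_kL_k+\tfrac12v_k\le\tfrac12\qquad(a\le k<b).\tag{10}$$
By symmetry $R_k\le1/2$, and so $v_k\le1/2-R_k$.

We also need lower bounds. By (9) and (10), the atoms at $r_{k+1}/2$ and $2r_{k+1}$ have a combined share at order $k+1$ of
$$\tfrac12v_k+u_{k+1}\ge\tfrac12v_k+\beta_{k+1}-L_{k+1}\ge\beta_{k+1}-\tfrac14\ge\tfrac15.$$
Their share at order $k+2$ is then at least $t_{k+1}/10$. Thus $L_k\ge s_{k-1}/10$ throughout the window, and by symmetry $R_k\ge s_{k+1}/10$. Inserting these bounds and $v_k\le1/2-R_k$ in (10) gives
$$\frac12-L_{k+1}\ge\Big(\frac14-s_k\Big)+\frac3{20}s_ks_{k-1}+\frac1{20}s_{k+1}\ge\frac{\theta_k}{30}.$$
The last step uses $4s_ks_{k-1}\ge s_{k-1}-(1/4-s_k)$. Since $\theta_k\ge\epsilon_{k+1}$, (9) yields $L_{k+1}\le\beta_{k+1}$. By symmetry $R_k\le\alpha_k$, and (7) follows.

For (8), start from $\nu[b]/\Lambda_{b+1}[b]=1/2$. From order $b+i-1$ to order $b+i$, the moment of each atom or lognormal component of $\nu$ is multiplied by at most $2r_b\lambda^{i-1}$. The moment of $\Lambda_{b+1}$ is multiplied by $r_{b+1}\lambda^{i-1}$. The quotient at order $b+i$ is thus at most $(2t_b)^i/2\le2^{1-i}t_b$. The other inequality is symmetric. □

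The masses of the atoms form a nonnegative solution of the finite linear system (7). We take the first nonnegative basic solution in a fixed ordering of the bases. Then $\nu$ is a function of $\mu_a,\ldots,\mu_b$, computable in time bounded in terms of $b-a$.

### 4.3. Overlapping windows.

Let $S=1+\lceil240A\rceil$. For $m\ge1$, let $z_m$ be that one of the indices $2m-1,2m$ which has the smaller value of $t$ (the first in case of a tie). Put $z_m=0$ for $m\le0$. For $i\ge1$, let $\nu_i$ and $B_i$ be the measures of Lemma 3 for the window $[z_{i-S},z_i]$.

At $z=z_m$, $m\ge1$, window $m$ ends and window $m+S$ begins. Define the signed measure
$$\sigma_m=\Big(\sum_{k>z}\frac{\nu_m[k]}{\Lambda_{z+1}[k]}\,h_{z+1,k}\Big)\Lambda_{z+1}+\Big(\sum_{0\le k<z}\frac{\nu_{m+S}[k]}{\Lambda_z[k]}\,h_{z,k}\Big)\Lambda_z.\tag{11}$$
Note that $\mu_k$ cancels in each quotient. By (8), the $k$-th coefficient is at most $2^{1-|k-z|}t_z$, so each series is bounded in absolute value by $2At_z$. By Lemma 2, $\sigma_m[k]$ equals $\nu_m[k]$ for $k>z$, equals $\nu_{m+S}[k]$ for $k<z$, and is zero for $k=z$. The components of our mixture are
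$$\pi_i=\frac1S\Big(\nu_i-\frac1{S-1}\sum_{m\ge1,\ i-S<m<i}\sigma_m\Big)\qquad(i\ge1).\tag{12}$$

**LEMMA 4.**

A. *We have $0\le S\pi_i\le\nu_i+B_i$.*

B. *The measures $\nu_i$, $B_i$ and $\pi_i$ depend only on the $\mu_k$ with $2i-4S\le k<2i+2S$.*

C. *For all $k\ge1$, $\sum_i\pi_i[k]=1$.*

D. *The mass of $\nu_i+B_i$ is at most $2/3$ for $i\le S$, and at most $(\lambda/c)^{(2l-1)(l-1)}$ for $i=S+l$, $l\ge1$.*

**PROOF.** Suppose that $\sigma_m$ occurs in (12), and let $z=z_m$. Both $2m-1$ and $2m$ are interior to window $i$. For that window, $\theta_z\ge1/4$ by the choice of $z$, and $\theta_{z\pm1}\ge t_z$. Hence $\epsilon_z,\epsilon_{z+1}\ge t_z$. In (12), the coefficient $\epsilon_j/60$ of $\Lambda_j$ in $\nu_i$ is modified by at most two series. Each of them changes it by at most
$$\frac{2At_z}{S-1}\le\frac{t_z}{120}\le\frac{\epsilon_j}{120}.\tag{13}$$
This proves A.

For B, only the windows $l$ with $|l-i|<S$ are involved. Their endpoints are points $z_m$ with $i-2S<m<i+S$, and for $m\ge1$ the point $z_m$ is determined by $\mu_{2m-2},\ldots,\mu_{2m+1}$.

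Each interval $[j-1,j]$, $j\ge1$, lies in exactly $S$ windows. By (7), the windows that contain $k\ge1$ therefore contribute $S$ to $\sum_i\nu_i[k]$. The other windows contribute $\sum_m\sigma_m[k]$, which is finite by (6) and (8). Each $\sigma_m$ occurs in exactly $S-1$ of the $\pi_i$, and C follows.

For $i\le S$, the window begins at 0, so the mass is at most $1/2+1/120$. For $i=S+l$, it begins at $a\ge2l-1$. By (8) and (6), the mass is at most $2\nu_i[0]\le\Lambda_a[0]\le(\lambda/c)^{a(a-1)/2}$. □

### 4.4. The algorithm.

Let $p_i$ be the bound in part D divided by $S$. As $\lambda/c\le1/2$, we have $\sum p_i\le2/3+2/S<1$. We add the missing mass to $p_1$. The resulting probability vector does not depend on the input.

For a lognormal component $\Lambda_j$ of $\nu_i$ with $\epsilon_j>0$, let $G_{i,j}$ be the sum of the series from (11), at most two in number, that multiply $\Lambda_j$ in (12). Put
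$$\rho_{i,j}(x)=\frac12-\frac{30\,G_{i,j}(x)}{(S-1)\epsilon_j}.$$
By (13), $0\le\rho_{i,j}\le1$.

```
Block method.
generate I with P{I = i} = p_i.
read μ_k for max(1, 2I − 4S) ≤ k < 2I + 2S.
select an atom or a lognormal component of (ν_I + B_I)/(S p_I),
  each with probability equal to its mass.
if nothing is selected then return 0.
if an atom is selected then return its location.
if the multiple of Λ_j is selected then
  generate Y from the lognormal distribution proportional to Λ_j.
  return Y with probability ρ_{I,j}(Y), and 0 otherwise.
```

The last step does not require summing a series. In each series, we pick one term, at distance $d=|k-z|\ge1$ with probability $2^{-d}$, and multiply it by $2^d$. Terms with $k<0$ count as zero. This is a single-term estimator, as in Rhee and Glynn (2015). We also replace $h_{j,k}$ by its integrand at a uniform point $\omega\in[0,\pi]$. The estimate is unbiased and still bounded by $2At_z$. So the estimate of $\rho_{I,j}(Y)$ lies in $[0,1]$, and can be used in its place.

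**THEOREM 2.** *Let $c\ge4$ and $1<\lambda\le2$. The block method is a generator for $\mathcal M(c)$. It reads at most $6S$ consecutive moments, chosen independently of the input, and its expected time is bounded in terms of $\lambda$ alone. Moreover,*
$$\mathbf P\{M>n\}\le(\lambda/c)^{(n-4S)^2/2}\qquad(n\ge4S).$$

**PROOF.** The selection step is valid by part D of Lemma 4, and by part B only the stated moments are needed. The coefficient of $\Lambda_j$ in $\nu_i+B_i$ is $\epsilon_j/30$. Multiplication by $\rho_{i,j}$ turns it into the coefficient in $S\pi_i$. The distribution of the output, restricted to $(0,\infty)$, is therefore $\sum_i\pi_i$. By part C, it has the required moments.

We can generate $I$ by sequential search in expected time $O(S)$, and $d$ in constant expected time. The time of the other steps is bounded in terms of $S$. Finally, if $M>n\ge4S$, then $I=S+l$ with $2l-2\ge n-4S$. Summing the $p_{S+l}$ over these $l$ gives the tail bound. □

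## 5. LOWER BOUNDS.

Both lower bounds rest on one observation. The measure
$$\kappa_n(\cdot)=\mathbf P\{X\in\cdot\,,\ M\le n\}$$
depends on the input only through $\mu_0,\ldots,\mu_n$. Indeed, on two inputs that share these terms, runs with the same random numbers agree until a higher moment is requested.

### 5.1. The highest order.

**THEOREM 3.** *Let $c\ge4$. For every generator for $\mathcal M(c)$, every input in this class, and every $n\ge1$,*
$$\mathbf P\{M>n\}\ge4^{-n-1}\prod_{k=1}^{n+1}q_k^{-k}.$$

**PROOF.** Put $\mu'_k=2^{(k-n)_+}\mu_k$. This doubles $q_n$ and leaves the other $q_k$ unchanged, so $\mu'\in\mathcal M(c)$ by Theorem 1. The two inputs have the same $\kappa_n$, and hence the same $p=\mathbf P\{M>n\}$. Since $\int x^{n+1}d\kappa_n\le\mu_{n+1}$, Hölder's inequality gives, on input $\mu'$,
$$\mu_{n+1}\le\mathbf E\{X^{n+1};M>n\}\le(4\mu_{n+2})^{(n+1)/(n+2)}\,p^{1/(n+2)}.$$
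Thus $p\ge\mu_{n+1}/(4r_{n+2})^{n+1}$, which is the stated bound. □

So $M$ is unbounded on every input. For lognormal moments with $q_k\equiv c$, the bound is $c^{-n^2/2-O(n)}$. On the other hand, Theorem 2 with $\lambda$ near 1 achieves $O(\gamma^{-n^2/2})$ uniformly over $\mathcal M(c)$, for any given $\gamma\in(1,c)$. The supremum of the attainable $\gamma$ is therefore exactly $c$.

### 5.2. Below the threshold.

For $m=2j+e$ with $e\in\{0,1\}$, let $H_m$ be the Hankel matrix $(\mu_{a+b+e})_{0\le a,b\le j}$. We label its rows $e,e+2,\ldots,m$, after the orders on the diagonal. When $H_m$ is scaled to have unit diagonal, its entry in position $(k,l)$, $k<l$, is
$$\frac{\mu_{(k+l)/2}}{\sqrt{\mu_k\mu_l}}=\prod_{k<i<l}q_i^{-\min(i-k,\,l-i)/2}.\tag{14}$$
If every second $q_i$ tends to infinity, the limit is tridiagonal. We borrow this idea from the sharpness example of Katkova and Vishnyakova (2006).

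A **string of order $n$** is a positive sequence $(\mu_0,\ldots,\mu_n)$ with $\mu_0=1$ and $q_k>c_k$ for $0<k<n$. It is

* **regular** if $H_0,\ldots,H_n$ are positive definite;
* **singular** if $H_0,\ldots,H_{n-1}$ are positive definite and $\det H_n=0$;
* **indefinite** if one of $H_0,\ldots,H_n$ has a negative eigenvalue.

By Stieltjes' theorem, an infinite sequence with all $H_m$ positive definite is the moment sequence of a measure on $[0,\infty)$ (Shohat and Tamarkin, 1943). A regular string remains regular when a sufficiently large term is appended. Hence it extends to a member of $\mathcal M(c)$.

Write $\mu(\cdot)$ for the linear functional with $\mu(x^k)=\mu_k$. A singular string of order $m=2j+e$ has a unique monic **null polynomial** $P$ of degree $j$, such that $\mu(x^{e+i}P)=0$ for $0\le i\le j$.

**LEMMA 5.** *Suppose that $(\mu_0,\ldots,\mu_n)$ extends to a singular string of order $m=2j+e\ge n+2$. Let $\kappa$ be a finite measure on the real line. Then there is a polynomial $P$ with $\kappa\{P=0\}=0$ and the following property. For each $\delta>0$, some $\mu^\delta\in\mathcal M(c)$ begins with $\mu_0,\ldots,\mu_n$ and has $\mu^\delta(x^eP^2)=\delta$.*

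**PROOF.** In the singular string, let $\mu_{m-1}$ vary over a small interval, and solve $\det H_m=0$ for $\mu_m$. The coefficient of $\mu_m$ is $\det H_{m-2}>0$, so the solution is continuous. We obtain uncountably many singular strings.

We claim that their null polynomials have disjoint sets of real zeros. Let $\mu,\tilde\mu$ be two of the strings, with null polynomials $P,\tilde P$, and put $\langle f,g\rangle=\mu(x^efg)$. The strings agree up to order $m-2$. Hence $D=P-\tilde P$, which has degree below $j$, is orthogonal to all polynomials of degree below $j-1$. If $P$ and $\tilde P$ had a common zero $z$, then also
$$\Big\langle D,\frac P{x-z}\Big\rangle=\Big\langle\frac D{x-z},P\Big\rangle=0.$$
So $D$ would be orthogonal to itself, and $D=0$ because $H_{m-2}$ is positive definite. But then $\mu(x^{e+j-1}P)=0=\tilde\mu(x^{e+j-1}P)$ forces $\mu_{m-1}=\tilde\mu_{m-1}$. This proves the claim.

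One of these zero sets has $\kappa$-measure zero. In the corresponding string, increase $\mu_m$ by $\delta$. The string becomes regular, and the functional takes the value $\delta$ at $x^eP^2$. Extend it to a member of $\mathcal M(c)$. □

**THEOREM 4.**

A. *Let all $c_n>1$. If (1) has no solution, there is no generator for $\mathcal M(c)$.*

B. *Let $1<c<4$ be constant, and let $\epsilon>0$. Consider any algorithm that halts with probability one on $\mathcal M(c)$ and returns a real number. For some input in $\mathcal M(c)$, the distribution of its output is at total variation distance more than $1-\epsilon$ from every distribution on the real line that has the given moments.*

**PROOF.** We begin part A by finding an indefinite string. For $m=2j+e$, let $T_m$ be the symmetric tridiagonal matrix with rows $e,e+2,\ldots,m$, unit diagonal, and entries $c_k^{-1/2}$ in positions $(k-1,k+1)$. With $\det T_{-2}=\det T_{-1}=1$, we have
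$$\det T_{k+1}=\det T_{k-1}-c_k^{-1}\det T_{k-3}\qquad(k\ge1).$$
If all these determinants were positive, then $g_m=1-\det T_m/\det T_{m-2}$ would solve (1). So there is a first nonpositive one, $\det T_m$. If it is zero, then $\det T_{m+2}<0$. Fix, therefore, an $m$ with $\det T_m<0$. Let $q_k\to\infty$ for $k$ of the same parity as $m$, and $q_k\downarrow c_k$ for the other $k$. By (14), the scaled $H_m$ tends to $T_m$. This gives an indefinite string.

Call a string **exposed** if it is regular and has an indefinite extension. We have just seen that the string of order 0 is exposed. We show next that an exposed string of order $n$ extends to one of order $n+1$.

The values of $\mu_{n+1}$ that give a string form an open halfline. Those that give a regular string form a nonempty open subset. So do those that can be continued, in zero or more steps, to an indefinite string. These two subsets cover the halfline. Only a value that gives a singular string needs checking. If $P$ is its null polynomial and $H_{n+3}$ is positive semidefinite, then $\mu(x^{e+1}P^2)=0$ by the Cauchy–Schwarz inequality, and this fails when $\mu_{n+2}$ is chosen large. As the halfline is connected, the two subsets intersect, which is what we needed.

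We thus obtain $\mu\in\mathcal M(c)$ all of whose initial segments are exposed. Suppose that a generator exists, run it on $\mu$, and fix $n$. The segment of order $n+1$ has an indefinite extension, and a regular extension of the same order as that one. Move from the latter to the former, linearly in the coordinates $\log\mu_k$. Every point on the way is a string. At the first point that is not regular, truncation gives a singular string of order at least $n+2$.

Lemma 5 with $\kappa=\kappa_n$ now applies. The generator is correct on each input $\mu^\delta$, so $\int x^eP^2\,d\kappa_n\le\delta$ for all $\delta>0$. Since $\kappa_n\{P=0\}=0$, the measure $\kappa_n$ vanishes on $(0,\infty)$. This holds for every $n$. Hence $X=0$ almost surely, which contradicts $\mu_1>0$.

For part B, run the algorithm on the lognormal moments $\mu_k=4^{k(k-1)/2}$, and choose an even $n\ge2$ with $\mathbf P\{M\le n\}>1-\epsilon$. We need a singular extension of $(\mu_0,\ldots,\mu_n)$ of even order. Fix $c'\in(c,4)$ and $J$ with $2\cos(\pi/(J+2))>\sqrt{c'}$. Extend to order $n+2J$ by taking
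$$q_n=q_{n+2}=\cdots=Q\ge4,\qquad q_{n+1}=q_{n+3}=\cdots=s\in[c',4].$$
Let $Q\to\infty$. By (14), the scaled $H_{n+2J-1}$ tends, uniformly in $s$, to the direct sum of the scaled $H_{n-1}$ and an identity matrix. The last $J+1$ rows and columns of the scaled $H_{n+2J}$ tend to a tridiagonal matrix with smallest eigenvalue $1-2s^{-1/2}\cos(\pi/(J+2))$.

Fix a large $Q$. Then the matrices $H_m$ with odd $m$ are positive definite for all $s$, and the string is indefinite for $s=c'$. For $s=4$ it is regular. Indeed, by Theorem 1 it extends to a member of $\mathcal M(4)$, and the corresponding distribution has unbounded support because $r_k\to\infty$. Decrease $s$ until regularity is first lost, and truncate. This gives a singular string of even order at least $n+2$.

Apply Lemma 5 with $e=0$ and $\kappa=\kappa_n$. Choose $\eta>0$ such that $\kappa_n\{P^2>\eta\}>1-\epsilon$. On input $\mu^\delta$, the output falls in the set $\{P^2>\eta\}$ with probability at least $\kappa_n\{P^2>\eta\}$. Any distribution with moments $\mu^\delta$ gives this set probability at most $\delta/\eta$. It remains to take $\delta$ small. □

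## 6. IMPROVEMENTS.

The variates generated above have atoms. When $c>4$, we can have a density at no extra cost in moments. Apply repeated inversion, with $g_k\equiv1/2$, to the sequence $\mu_k(c/4)^{-k^2/2}$, which satisfies $q_k\ge4$. Multiply the output, which is positive, by an independent lognormal variate with moments $(c/4)^{k^2/2}$. The product has moments $\mu_k$ and a density that is a countable mixture of lognormal densities, and we still have $\mathbf EN\le3$.

The block length in Theorem 2 has not been optimized. With $\lambda=2$, it is about $1.8\times10^6$ for every $c\ge4$, so repeated inversion is the method to use in practice. We do not know the smallest possible worst-case value of $N$ at $c=4$.
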